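\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Boltzmann Exploration Done Jointly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boltzmann--Gumbel exploration perturbs each empirical mean with independent noise and plays the arm that comes out on top. Its regret exceeds the optimal rates by logarithmic factors. Which part of the design is responsible? Can so simple a rule compete with the most refined confidence-bound policies? We show that it can, if all arms share one perturbation drawn from a suitable fixed distribution. For $\sigma$-subgaussian rewards with gaps $\Delta_i$, we prove a finite-time regret bound with leading term
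$\sum_i \frac{2\sigma^2}{\Delta_i}\log_+\frac{T\Delta_i}{H}$, where $H=\sum_j \sigma^2/\Delta_j$.
A lower bound shows that this term is sharp, constant included, uniformly in the number of arms $K$. To our knowledge, this is the first policy proved to be minimax optimal, asymptotically optimal and sub-UCB without knowing the horizon $T$. We also give variants with regret of order $\sqrt{KT}$ when $\sigma$ is underestimated and when the rewards are heavy-tailed.
\end{abstract}

\section{Introduction}
Randomizing a greedy decision is one of the simplest ways to explore, and Boltzmann exploration is its best-known form. Cesa-Bianchi, Gentile, Lugosi and Neu \cite{CGLN} exposed the weaknesses of the usual version in stochastic bandits. They proposed instead \emph{Boltzmann--Gumbel exploration} (BGE), which plays
\begin{equation}\label{eq:bge}
 I_t=\argmax_i\bigl\{\hmu_{t-1,i}+\beta_{t-1,i}Z_{t,i}\bigr\},\qquad \beta_{t,i}=\lambda\big/\sqrt{N_{t,i}}.
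\end{equation}
Here $\hmu_{t,i}$ and $N_{t,i}$ are the empirical mean and the number of draws of arm $i$ after round $t$, the scale $\lambda>0$ is a parameter, and the $Z_{t,i}$ are independent Gumbel variables. Their main theorem gives regret of order $\sum_i\log^2(T\Delta_i^2)/\Delta_i$, and hence $\sqrt{KT}\log K$ in the worst case.

Better guarantees are now available. Among Boltzmann-type policies, variants of Maillard sampling attain the optimal asymptotic constant together with worst-case regret $\sqrt{KT\log K}$ \cite{BJ,QJZ}. Among all policies, the benchmark is Lattimore's ADA-UCB \cite{L18}, which is minimax optimal, asymptotically optimal, and never worse than the UCB bound by more than a constant factor. Its analysis assumes Gaussian rewards and a known horizon, and its finite-time bound holds up to a constant factor.

In this paper we obtain these three properties for all subgaussian rewards and without the horizon. They follow from a single finite-time inequality whose leading constant is exact. We first show that no fixed unbounded noise distribution makes rule \eqref{eq:bge} minimax optimal. We then give all arms the \emph{same} perturbation, with a tail slightly heavier than Gaussian.

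Sharing the perturbation is an idea of Vaswani, Mehrabian, Durand and Kveton \cite{V20}. They called the rule RandUCB and proved a bound of order $\sqrt{KT\log(KT)}$ for it, using a distribution tuned to the horizon. Our contribution is the horizon-free choice of distribution and the sharp analysis.

\section{The bandit problem and its benchmarks}
There are $K\ge2$ arms. The $n$th draw of arm $i$ returns a reward $X_{i,n}$. All rewards are independent, and those of arm $i$ have a common distribution with mean $\mu_i$. We write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. There may be several optimal arms, but we assume that some arm is suboptimal. In round $t$ the learner draws an arm $I_t$ and observes its reward. The pseudo-regret is
\[
 R_T=\E\sum_{t=1}^T\Delta_{I_t}=\sum_{i=1}^K\Delta_i\,\E N_{T,i}.
\]
The rewards are \emph{$\sigma$-subgaussian} if $\E e^{s(X_{i,1}-\mu_i)}\le e^{\sigma^2s^2/2}$ for all $i$ and all real $s$. Throughout, $C$ denotes a universal constant whose value may change from line to line, and $C_\kappa$ denotes a constant depending only on $\kappa$.

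We use the three criteria of \cite{L18}. A policy is
\begin{enumerate}
 \item \emph{minimax optimal} if $R_T\le C(\sigma\sqrt{KT}+\sum_i\Delta_i)$;
 \item \emph{asymptotically optimal} if $\limsup_T R_T/\log T\le\sum_{i:\Delta_i>0}2\sigma^2/\Delta_i$, which is the lower bound of Lai and Robbins \cite{LR} for Gaussian rewards;
 \item \emph{sub-UCB} if $R_T\le C\sum_{i:\Delta_i>0}(\Delta_i+\sigma^2\log T/\Delta_i)$ for $T\ge2$.
\end{enumerate}
With $\log_+x=\max\{0,\log x\}$, our bounds involve the quantities
\[
 H=\sum_{j:\Delta_j>0}\frac{\sigma^2}{\Delta_j}\qquad\text{and}\qquad L_i=\log_+\frac{T\Delta_i}{H}.
\]
The perturbation rules below draw each arm once in the first $K$ rounds and break ties in favor of the smallest label. We call the perturbed estimate of an arm its \emph{index}.

\section{Boltzmann exploration done independently}
One might hope to repair \eqref{eq:bge} by changing only the noise distribution. Bounded noise can lead to linear regret \cite{KT}. Unbounded noise fails for another reason: among many arms, one is likely to receive a large perturbation in every round. The next statement is a qualitative form of lower bounds in \cite{AG,CGLN,KT}, and uses their construction.

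\begin{proposition}\label{prop:indep}
Run \eqref{eq:bge} with $\lambda=1$ and independent perturbations from a fixed law $Q$ that is unbounded above. For every $M>0$ there is a $K_0$ such that, whenever $K\ge K_0$ and $T\ge K_0K$, some problem with rewards in $[0,1]$ has $R_T\ge M\sqrt{KT}$.
\end{proposition}
\begin{proof}
Choose $z\ge12M$ with $Q((-\infty,z])\ge1/2$. Put $n=2T/K$ and $\Delta=z/\sqrt n$, so that $\Delta\le1$ when $K_0$ is large. Arm $1$ always pays $\Delta$ and the other arms always pay $0$.

In any round, at least $K/2-1$ suboptimal arms have been drawn at most $n$ times. Since $Q((2z,\infty))>0$, for large $K_0$ one of them has index above $2\Delta$ with probability at least $1/2$. If arm $1$ has been drawn at least $n$ times, then, independently, its index is at most $2\Delta$ with probability at least $1/2$. Thus $\E N_{T,1}\le n+1+3T/4\le7T/8$ for large $K_0$, and $R_T\ge\Delta T/8\ge M\sqrt{KT}$.
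\end{proof}

\section{Boltzmann exploration done jointly}
We keep the scales $\beta_{t,i}=\lambda/\sqrt{N_{t,i}}$, draw a single variable $Z_t$ in each round, and play
\begin{equation}\label{eq:rule}
 I_t=\argmax_i\bigl\{\hmu_{t-1,i}+\beta_{t-1,i}Z_t\bigr\}.
\end{equation}
The $Z_t$ are independent copies of a variable $Z$, and are independent of the rewards. Our main choice is
\begin{equation}\label{eq:Z}
 Z=\sqrt{1+\chi^2_{12}},
\end{equation}
where $\chi^2_{12}$ is a chi-square variable with twelve degrees of freedom. Nothing in this rule is tuned to $T$, $t$ or $K$.

The action probabilities have a closed form. The indices are affine in $Z_t$, so each arm wins on an interval, possibly empty, determined by the crossing points of these lines. The probability of the interval is read off from $\P[Z>z]=e^{-v}\sum_{k=0}^5v^k/k!$, where $v=(z^2-1)/2$ and $z\ge1$. The following is our main result.

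\begin{theorem}\label{thm:main}
Let the rewards be $\sigma$-subgaussian, and run \eqref{eq:rule} with $\lambda=\sigma$ and the perturbation \eqref{eq:Z}. For every $T\ge1$ and $\ve>0$, writing $\ell_i=\log(\Delta_i/\ve)$,
\[
 R_T\le CT\ve+\sum_{i:\Delta_i>\ve}\left(\frac{\sigma^2}{\Delta_i}\Bigl(2\ell_i+14\log(1+\ell_i)+C\Bigr)+\Delta_i\right).
\]
In particular, the choice $\ve=H/T$ gives
\begin{equation}\label{eq:main}
 R_T\le\sum_{i:\Delta_i>0}\left(\frac{\sigma^2}{\Delta_i}\Bigl(2L_i+14\log(1+L_i)+C\Bigr)+\Delta_i\right).
\end{equation}
\end{theorem}

The parameter $\ve$ appears only in the analysis, so one policy meets all three criteria.

\begin{corollary}\label{cor:three}
The policy of Theorem~\ref{thm:main} satisfies $R_T\le C\sigma\sqrt{KT}+\sum_i\Delta_i$ for every $T$. It is also asymptotically optimal and sub-UCB.
\end{corollary}

The next result shows that the constant $2$ and the argument of the logarithm in \eqref{eq:main} are the right ones. It follows from a standard change of measure, along the lines of \cite{L16,L18} and \cite[Chapter~16]{LS}.

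\begin{theorem}\label{thm:lower}
Fix $K$, $T$ and $B\ge1$, and consider Gaussian problems with $\sigma=1$ and a unique optimal arm. Suppose that a policy has $R_T\le BH$ on every such problem with gaps at most $2$. Then, on every such problem with gaps at most $1$,
\[
 R_T\ge\sum_{i:\Delta_i>0}\frac{2}{\Delta_i}\Bigl(L_i-2\log(1+L_i)-\log B-5\Bigr).
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:proofs}. Every sub-UCB policy satisfies the hypothesis with $B=O(\log T)$. Moreover, $L_i\le\log T$ and $\sum_i\Delta_i\le H$ when the gaps are at most $1$. On each of these problems, the smallest regret available to a sub-UCB policy, even one that knows $T$, is therefore
\[
 \sum_{i:\Delta_i>0}\frac{2}{\Delta_i}\log_+\frac{T\Delta_i}{H}\;\pm\;O(H\log\log T),
\]
and our policy attains it. Here the sub-UCB constant is fixed and large enough to admit our policy. The error term is uniform in $K$ and in the gaps.

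We now compare with the closest earlier bounds, taking $\sigma=1$. For Gaussian rewards and known $T$, ADA-UCB \cite{L18} has regret of order
\[
 \sum_{i:\Delta_i>0}\left(\Delta_i+\frac{1+\log_+(T\Delta_i^2/k_i)}{\Delta_i}\right),\qquad k_i=\sum_{j=1}^K\min\Bigl\{1,\frac{\Delta_i}{\Delta_j}\Bigr\}.
\]
If the optimal arm is unique, then $k_i\le1+\Delta_iH\le2\Delta_iH$, so $L_i\le\log_+(2T\Delta_i^2/k_i)$. Thus \eqref{eq:main} implies this bound and supplies its leading constant. The horizon-free policy of \cite{L16} handles subgaussian rewards, but its bound loses a factor $\sqrt{\log\log T}$ in the worst case and misses the asymptotic constant. That paper anticipates, without proof, that both losses can be removed.

Ren and Zhang \cite{RZ} obtain the constant $2$ in finite time, for Gaussian rewards and known $T$, with leading logarithm $\log(T\Delta_i^2)$. Our $L_i$ is never larger than $\log_+(T\Delta_i^2)$ and can be much smaller. For example, take $K-1$ gaps equal to $\Delta\le1$ and $T\Delta^2=K^{1+a}$ with $a>0$ fixed. As $K\to\infty$, their bound is $(2+2a+o(1))K\log K/\Delta$, while ours is $(2a+o(1))K\log K/\Delta$. Other policies are minimax and asymptotically optimal but come without a sub-UCB guarantee \cite{MG,GHMS,MOTS}. For bounded rewards, Tsallis-INF \cite{ZS} is horizon-free and minimax optimal and has logarithmic regret, but its bound lacks the optimal constant.

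Theorem~\ref{thm:main} does not improve on these results in every respect. For fixed $K$, the bound of \cite{RZ} has a better second-order term. With many optimal arms, the logarithm of ADA-UCB can be smaller than ours. Unlike Maillard sampling, our rule can assign probability zero to an arm, which matters for off-policy evaluation. We have not optimized the lower-order constants and make no empirical claims.

An attractive feature of BGE is that it tolerates an underestimate of $\sigma$, whereas Theorem~\ref{thm:main} needs a valid upper bound. A shared Gumbel perturbation keeps this tolerance and still removes the factor $\log K$.

\begin{theorem}\label{thm:gumbel}
Let the rewards be $\sigma$-subgaussian. Run \eqref{eq:rule} with any $\lambda>0$ and with $Z=\max\{1,Z'\}$, where $\P[Z'\le z]=\exp(-e^{-z})$. Put $\alpha=\max\{1,\sigma/\lambda\}$. For every $T\ge1$ and $\ve>0$,
\[
 R_T\le C_\alpha\left(T\ve+\sum_{i:\Delta_i>\ve}\frac{\lambda^2(1+\ell_i)^2}{\Delta_i}\right)+\sum_i\Delta_i .
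\]
In particular, $R_T\le C_\alpha\lambda\sqrt{KT}+\sum_i\Delta_i$.
\end{theorem}

Our last variant handles heavy tails under the assumption $\E X_{i,1}^2\le V$ of \cite{CGLN}. As in that paper, we use Catoni's function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ \cite{Cat}. We combine estimates built for different confidence levels, in the spirit of \cite{DLLO}. For an arm drawn $n$ times, let $N$ be the largest power of two not exceeding $n$, and use the estimate
\begin{equation}\label{eq:robust}
 \hmu_i(n)=\sqrt{\frac VN}\;\max_{k\in\{1,2,\dots\}}\left\{\frac1k\sum_{s=1}^N\psi\Bigl(\frac{kX_{i,s}}{\sqrt{NV}}\Bigr)-k\right\}.
\end{equation}
The maximum is attained because $|\psi(x)|\le|x|$.

\begin{theorem}\label{thm:heavy}
Suppose that $\E X_{i,1}^2\le V$ for all $i$. Run \eqref{eq:rule} with the estimates \eqref{eq:robust}, the scale $\lambda=9\sqrt V$ and the perturbation \eqref{eq:Z}. For every $T\ge1$ and $\ve>0$,
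\[
 R_T\le C\left(T\ve+\sum_{i:\Delta_i>\ve}\frac{V(1+\ell_i)}{\Delta_i}\right).
\]
In particular, $R_T\le C\sqrt{VKT}$.
\end{theorem}

In this setting, logarithmic regret is due to \cite{BCL} and the minimax rate to \cite{WS}. Theorem~\ref{thm:heavy} gives both with one horizon-free policy, and with the smaller logarithm $\ell_i$.

\section{Analysis}\label{sec:analysis}
Theorems~\ref{thm:main}, \ref{thm:gumbel} and~\ref{thm:heavy} share one argument, which we present for a general estimator and perturbation. Dividing the rewards and $\ve$ by $\lambda$, we assume from now on that $\lambda=1$.

Let $\hmu_i(n)$ be the estimate of arm $i$ after $n$ draws, so that $\hmu_{t,i}=\hmu_i(N_{t,i})$. We assume that $\hmu_i(n)$ is a nondecreasing function of $X_{i,1},\dots,X_{i,n}$ and that $Z\ge1$. Both facts hold in all three theorems. For integers $b\ge0$ and reals $x\ge1$, define
\[
 \xi_{i,b}=\max_{2^b\le n<2^{b+1}}\sqrt n\,\bigl(\mu_i-\hmu_i(n)\bigr),\qquad
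 \rho(x)=\P\Bigl[x+\frac1x\le Z\le x+\frac2x\Bigr].
\]
We require the following for some $\kappa\ge1$ and all arms $i$.
\begin{itemize}
 \item[(A1)] $\E Z^6\le\kappa$. Moreover, there is a nondecreasing $g:\mathbb R\to[0,\infty)$, vanishing on $(-\infty,1)$, such that $g(x)\rho(x)\ge x^4$ for $x\ge1$ and $\E g(\xi_{i,b}-r)\le\kappa e^{-r}$ for all $b$ and all $r\ge0$.
 \item[(A2)] $\sum_{n\ge1}\P[\hmu_i(n)\ge\mu_i+y]\le\kappa/y^2$ for all $y>0$.
 \item[(A3)] $\P\bigl[\hmu_i(n)+n^{-1/2}>\mu_i-y\text{ for all }n\ge u/y^2\bigr]\ge\sqrt u/\kappa$ for all $y>0$ and $u\in(0,1]$.
\end{itemize}

Fix $\ve>0$ and put
\[
 \theta=\mu^*-\ve,\qquad d_i=\theta-\mu_i=\Delta_i-\ve,\qquad J=\{i:\Delta_i>2\ve\}.
\]
Note that $d_i\ge\Delta_i/2$ for $i\in J$. For each $i\in J$ we will choose a threshold $z_i\ge1$, and we set $\bar z_i=z_i+1/z_i$. A sample size $n$ is \emph{resolved} for $i$ if
\[
 \theta-\hmu_i(n)\ge\max\bigl\{d_i/2,\;\bar z_i/\sqrt n\bigr\}.
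\]
Let $F_i$ be the number of unresolved $n\ge1$. The arms outside $J$ cost at most $2\ve T$, so
\begin{equation}\label{eq:decomp}
 R_T\le2\ve T+\sum_{i\in J}\Delta_i+R^{(1)}+R^{(2)}+R^{(3)},
\end{equation}
where the last three terms are the expected regret from the following kinds of rounds $K<t\le T$ with $I_t=i\in J$.
\begin{itemize}
 \item In $R^{(1)}$, the sample size $N_{t-1,i}$ is unresolved. An arm is drawn at most once at each sample size, so $R^{(1)}\le\sum_{i\in J}\Delta_i\E F_i$. This gives the leading term.
 \item In $R^{(2)}$, the perturbation is large: $Z_t>z_i$. Let $h\ge0$ be any function such that $h(z)\ge\Delta_i/\ve$ whenever $i\in J$ and $z>z_i$. Then $R^{(2)}\le\ve T\,\E h(Z)$. No sum over arms appears, because there is only one perturbation per round.
 \item In $R^{(3)}$, the sample size is resolved and $Z_t\le z_i$. Such an arm can win only if all indices, including those of the optimal arms, lie below $\theta$.
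\end{itemize}
Our first lemma controls $R^{(1)}$.

\begin{lemma}\label{lem:F}
Under (A2), $\E F_i\le(16z_i^2+4\kappa)/d_i^2$. For empirical means of $1$-subgaussian rewards, $\E F_i\le(z_i^2+23)/d_i^2$.
\end{lemma}

The main work concerns $R^{(3)}$. A perturbation large enough to rescue an underestimated optimal arm also lifts its competitors, and one of them may be drawn instead. The key lemma shows that this cannot go on for long. Define the \emph{deficit}
\[
 D_t=\max\Bigl\{0,\;\theta-\max_j\bigl(\hmu_{t-1,j}+N_{t-1,j}^{-1/2}\bigr)\Bigr\},
\]
and let $\Lambda(y)$ be the number of rounds $K<t\le T$ with $D_t\ge y$.

\begin{lemma}\label{lem:key}
Under (A1)--(A3), for every $y>0$,
\[
 \E\Lambda(y)\le C_\kappa\left(y^{-2}+\sum_{j:\Delta_j>\ve}\min\bigl\{y^{-2},\,y^{-1/2}d_j^{-3/2}\bigr\}\right).
\]
\end{lemma}

The right-hand side depends neither on $T$ nor on the number of arms with $\Delta_j\le\ve$. Integrating over $y$ gives the following.

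\begin{lemma}\label{lem:third}
Under (A1)--(A3), $R^{(3)}\le C_\kappa\sum_{j:\Delta_j>\ve}1/\Delta_j$.
\end{lemma}

Substituting into \eqref{eq:decomp}, we obtain
\begin{equation}\label{eq:master}
 R_T\le\bigl(2+\E h(Z)\bigr)\ve T+\sum_{i\in J}\Delta_i(1+\E F_i)+C_\kappa\sum_{j:\Delta_j>\ve}\frac1{\Delta_j}.
\end{equation}
To apply this to empirical means we need one more lemma.

\begin{lemma}\label{lem:mean}
For empirical means of $\alpha$-subgaussian rewards with $\alpha\ge1$, conditions (A2) and (A3) hold with $\kappa=2\alpha^2$, and
\begin{equation}\label{eq:tail}
 \P[\xi_{i,b}\ge\alpha x]\le4x^2e^{-x^2/2}\qquad\text{for all }x\ge1.
\end{equation}
\end{lemma}

The four lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{The proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
After rescaling, $\sigma=1$. By Lemma~\ref{lem:mean}, only (A1) needs checking. The density of $Z$ on $[1,\infty)$ is proportional to $z(z^2-1)^5e^{-z^2/2}$, so $\E Z^6\le C$. If $x\ge1$ and $z\in[x+1/x,x+2/x]$, then $z\ge x$, $z^2-1\ge x^2$ and $z^2\le x^2+8$. Hence $\rho(x)\ge x^{10}e^{-x^2/2}/C$, and
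\[
 \frac{x^4}{\rho(x)}\le Cx^{-6}e^{x^2/2}\le C\Bigl(\sqrt e+\int_1^xv^{-5}e^{v^2/2}\,dv\Bigr).
\]
Let $g(x)$ be the right-hand side for $x\ge1$, and zero otherwise. For $v\ge1$ and $r\ge0$, inequality \eqref{eq:tail} with $\alpha=1$ gives
\[
 \P[\xi_{i,b}-r\ge v]\le4v^2(1+r)^2e^{-v^2/2-r-r^2/2}\le Cv^2e^{-v^2/2}e^{-r}.
\]
By Fubini's theorem, $\E g(\xi_{i,b}-r)\le Ce^{-r}(1+\int_1^\infty v^{-3}dv)$. Thus (A1) holds with a universal $\kappa$.

Next choose
\[
 z_i^2=2\ell_i+14\log(1+\ell_i)+14,\qquad h(z)=(8/e)^7(z^2/2)^{-7}e^{z^2/2}.
\]
The function $h$ increases for $z^2\ge14$, and $z_i^2/2\le8(1+\ell_i)$. So $z>z_i$ implies $h(z)\ge h(z_i)\ge e^{\ell_i}=\Delta_i/\ve$, as required. Also, $\E h(Z)\le C\int_1^\infty z^{-3}dz\le C$.

For $i\in J$ we have $d_i=\Delta_i(1-e^{-\ell_i})$ with $e^{-\ell_i}<1/2$. Use Lemma~\ref{lem:F}, the inequality $(1-x)^{-2}\le1+6x$ on $[0,1/2]$, and $z_i^2e^{-\ell_i}\le16$ to get
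\[
 \Delta_i\E F_i\le\frac{(z_i^2+23)(1+6e^{-\ell_i})}{\Delta_i}\le\frac{z_i^2+C}{\Delta_i}.
\]
The first claim now follows from \eqref{eq:master}. For $\ve=H/T$, the term $CT\ve=CH$ is absorbed into the sum, which gives \eqref{eq:main}. \qed

\subsection{The proof of Theorem~\ref{thm:gumbel}}
After rescaling, the rewards are $\alpha$-subgaussian, so Lemma~\ref{lem:mean} applies. On $(1,\infty)$ the density of $Z$ lies between $e^{-z-1}$ and $e^{-z}$. Hence $\E Z^6\le C$ and $\rho(x)\ge e^{-x-3}/x$, and we may take $g(x)=Ce^{2x}$ for $x\ge1$. By \eqref{eq:tail},
\[
 \E g(\xi_{i,b}-r)\le Ce^{-2r}\,\E e^{2\xi_{i,b}}\le C_\alpha e^{-r},
\]
which verifies (A1). Take $z_i=1+2\ell_i$ and $h(z)=e^{z/2}$, for which $\E h(Z)\le C$. The first claim follows from \eqref{eq:master} and the first part of Lemma~\ref{lem:F}. For the second, take $\ve=\lambda\sqrt{K/T}$ and use $(1+\ell_i)^2\le C\Delta_i/\ve$. \qed

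\subsection{The proof of Theorem~\ref{thm:heavy}}
After rescaling, $V=1/81$. Fix $i$ and $N=2^b$, and put
\[
 W_k=\frac1k\sum_{s=1}^N\psi\Bigl(\frac{kX_{i,s}}{\sqrt{NV}}\Bigr)-\mu_i\sqrt{\frac NV},\qquad W=\max_k\,(W_k-k).
\]
Then $W=9\sqrt N(\hmu_i(n)-\mu_i)$ for $N\le n<2N$. Since $e^{\pm\psi(x)}\le1\pm x+x^2/2$,
\[
 \E e^{\pm kW_k}\le\Bigl(1\pm\frac{k\mu_i}{\sqrt{NV}}+\frac{k^2}{2N}\Bigr)^Ne^{\mp k\mu_i\sqrt{N/V}}\le e^{k^2/2}.
\]
For $x\ge0$, Markov's inequality gives $\P[W\ge x]\le\sum_{k\ge1}e^{-k^2/2-kx}\le e^{-x}$. The sum in (A2) is therefore at most $\sum_{n\ge1}e^{-y\sqrt n}\le2/y^2$.

For $x\ge1$, take $k=\lceil x\rceil\in[x,2x]$. Since $9/\sqrt2\ge6$,
\begin{equation}\label{eq:robusttail}
 \P[\xi_{i,b}\ge x]\le\P[W_k\le k-6x]\le e^{k(3k/2-6x)}\le e^{-3x^2}.
\end{equation}
So \eqref{eq:tail} holds with $\alpha=1$, and (A1) follows as in Section~\ref{sec:pfmain}.

For (A3), put $r_b=y2^{b/2}$. The event in (A3) contains the intersection of the events $\{\xi_{i,b}<1+r_b\}$ over all $b$ with $r_b^2>u/2$. These events are increasing in the rewards. By Harris's inequality, recalled in Appendix~\ref{app:proofs}, the probability of their intersection is at least the product of their probabilities. At most $2+\log_2(1/u)$ of these $b$ have $r_b\le1$, and by \eqref{eq:robusttail} each contributes a factor of at least $1-e^{-3}\ge2^{-1/2}$. The remaining factors have product at least $1-\sum_{k\ge0}e^{-3\cdot2^k}\ge1/2$. The whole product is thus at least $\sqrt u/4$.

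Now apply \eqref{eq:master} and the first part of Lemma~\ref{lem:F}, with $z_i$ and $h$ as in Section~\ref{sec:pfmain}. The additive terms $\Delta_i$ are absorbed, because $\Delta_i\le2\sqrt V$ implies $\Delta_i\le4V/\Delta_i$. The choice $\ve=\sqrt{VK/T}$ gives the second claim. \qed

\appendix
\section{Technical proofs}\label{app:proofs}
We use the following classical facts.
\begin{itemize}
 \item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever reaches level $x$ with probability at most $1/x$. In particular, a random walk $S_n$ with centered $\alpha$-subgaussian steps satisfies $\P[\max_{n\le N}S_n\ge s]\le e^{-s^2/(2\alpha^2N)}$ for $s>0$.
 \item \emph{Lorden's inequality} \cite{Lor}. Let $S_n$ be a random walk with $\E S_1>0$, let $w\ge0$, and let $\tau=\min\{n:S_n>w\}$. Then $\E S_\tau\le w+\E S_1^2/\E S_1$.
 \item \emph{Harris's inequality} \cite{Har}. Let $f_1,f_2$ be nonnegative functions of a sequence of independent real variables. If both are nondecreasing, then $\E f_1f_2\ge\E f_1\,\E f_2$. If one is nondecreasing and the other nonincreasing, the inequality is reversed.
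 \item \emph{Change of measure} \cite[Theorem~14.2 and Lemma~15.1]{LS}. Let two unit-variance Gaussian problems differ only in the mean of arm $i$, by an amount $s$. For any policy and any event $A$ determined by the first $T$ rounds, $\P[A]+\P'[A^c]\ge\frac12\exp(-s^2\,\E N_{T,i}/2)$.
\end{itemize}

\subsection{The proof of Lemma~\ref{lem:F}}
We drop the subscript $i$. If $n$ is unresolved, then $\hmu(n)>\mu+d/2$ or $n<4\bar z^2/d^2$. The first claim follows from (A2) and $\bar z\le2z$.

For the second claim, the expected number of $n$ with $\hmu(n)>\mu+d/2$ is at most $\sum_{n\ge1}e^{-nd^2/8}\le8/d^2$. Every other unresolved $n$ satisfies
\[
 n(\theta-\hmu(n))<\bar z\sqrt n\le w+\frac{nd}2,\qquad\text{where }w=\frac{\bar z^2}{2d}.
\]
Hence $S_n\le w$, where $S_n=\sum_{s\le n}(\theta-X_s-d/2)$. The steps of this walk have mean $d/2$ and variance at most $1$. Let $\tau$ be the first time it exceeds $w$. Wald's identity and Lorden's inequality give
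\[
 \E\tau-1\le\frac2d\Bigl(w+\frac{1+d^2/4}{d/2}\Bigr)-1=\frac{\bar z^2+4}{d^2}.
\]
By the strong Markov property, the expected number of $n>\tau$ with $S_n\le w$ is at most $\sum_{k\ge1}\P[S_k<0]\le8/d^2$. Adding the three contributions and using $\bar z^2\le z^2+3$ proves the claim. \qed

\subsection{The proof of Lemma~\ref{lem:key}}
The proof has two steps. The first bounds $\Lambda(y)$ in terms of any single near-optimal arm. It adapts the waiting-time argument of \cite{AG} by counting the draws of competing arms as progress. The second selects the near-optimal arm in hindsight, an idea also used in \cite{L16}.

Let $G=\{a:\Delta_a\le\ve\}$ and $m=|G|\ge1$. Let $U=\{j:d_j\ge2y\}$, and let $k$ be the number of arms with $0<d_j<2y$. These three groups partition the arms. For $j\in U$ put
\[
 \tau_j=d_j^{-2}+\#\{s\ge1:\hmu_j(s)\ge\mu_j+d_j/4\},
\]
so that $\E\tau_j\le(1+16\kappa)/d_j^2$ by (A2). Put $r_b=y2^{b/2}$, and for $a\in G$ define
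\[
 Y_{a,b}=\max_{2^b\le n<2^{b+1}}\sqrt n\,\bigl(\theta-y-\hmu_a(n)\bigr).
\]
Since $\theta\le\mu_a$, we have $Y_{a,b}\le\xi_{a,b}-r_b$, and (A1) gives
\begin{equation}\label{eq:gY}
 \E g(Y_{a,b})\le\kappa e^{-r_b}.
\end{equation}
Finally, set
\[
 \Gamma=\frac{1+k}{y^2}+y^{-1/2}\sum_{j\in U}\tau_j^{3/4},\qquad
 \Phi_a=\sum_{b\ge0}g(Y_{a,b})\bigl(mr_b^2+r_b^{1/2}\bigr).
\]
Let $\mathcal X$ be the sigma-algebra generated by all rewards $X_{i,n}$, observed or not.

\paragraph{Step 1.} We show that for every $a\in G$,
\begin{equation}\label{eq:step1}
 \E[\Lambda(y)\mid\mathcal X]\le144\,\Gamma\,\Phi_a.
\end{equation}
Fix $a$ and $b$, and write $Y=Y_{a,b}$. For $K<t\le T$, let $A_t$ be the event that $D_t\ge y$ and that $n=N_{t-1,a}$ lies in $[2^b,2^{b+1})$. On $A_t$ we have $\hmu_a(n)+n^{-1/2}\le\theta-y$, so $Y\ge1$. If $Y<1$, none of these events occurs. Assume therefore that $Y\ge1$.

Call round $t$ \emph{useful} if $A_t$ holds and $Y+1/Y\le Z_t\le Y+2/Y$. In a useful round, the definition of $Y$ shows that the index of $a$ is at least $\theta-y+1/(Y\sqrt n)$. Also $Z_t\le3Y$. The arm $j=I_t$ and its sample size $s=N_{t-1,j}$ therefore satisfy
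\begin{equation}\label{eq:useful}
 \hmu_j(s)+\frac{3Y}{\sqrt s}\ge\theta-y+\frac1{Y\sqrt n}.
\end{equation}
Since $D_t\ge y$, we also have $\hmu_j(s)\le\theta-y$. Hence $s\le9Y^4n\le18Y^42^b$.

If $j\in U$, then $\theta-y\ge\mu_j+d_j/2$. In this case \eqref{eq:useful} also forces $\hmu_j(s)\ge\mu_j+d_j/4$ or $s\le144Y^2/d_j^2$. For such $j$, the number of possible values of $s$ is at most
\[
 144Y^4\min\{2^b,\tau_j\}\le144Y^42^{b/4}\tau_j^{3/4}.
\]
Each pair $(j,s)$ occurs in at most one round. Using $m+k\le m(1+k)$, the number of useful rounds is thus at most
\[
 144Y^4\Bigl((m+k)2^b+2^{b/4}\sum_{j\in U}\tau_j^{3/4}\Bigr)\le144Y^4\bigl(mr_b^2+r_b^{1/2}\bigr)\Gamma .
\]
On the other hand, $Y$ is $\mathcal X$-measurable, and $A_t$ is determined by $\mathcal X$ and the earlier perturbations. Since $Z_t$ is independent of these, the conditional expectation of the number of useful rounds given $\mathcal X$ equals $\rho(Y)\sum_t\P[A_t\mid\mathcal X]$. By (A1),
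\[
 \sum_t\P[A_t\mid\mathcal X]\le144\,g(Y)\bigl(mr_b^2+r_b^{1/2}\bigr)\Gamma .
\]
Summing over $b$ proves \eqref{eq:step1}.

\paragraph{Step 2.} We show that $\E\min_{a\in G}\Phi_a\le C_\kappa$. The $r_b$ form a geometric sequence with ratio $\sqrt2$, so \eqref{eq:gY} gives the crude bound
\[
 \E\Phi_a\le\kappa m\sum_be^{-r_b}\bigl(r_b^2+r_b^{1/2}\bigr)\le C\kappa m .
\]
Let $E_a$ be the event in (A3) for arm $a$ with $u=1/m$, so that $\P[E_a]\ge1/(\kappa\sqrt m)$. On $E_a$ we have $Y_{a,b}<1$ whenever $r_b^2\ge1/m$. Thus, on $E_a$, the variable $\Phi_a$ equals
\[
 \Phi_a'=\sum_{b:\,r_b^2<1/m}g(Y_{a,b})\bigl(mr_b^2+r_b^{1/2}\bigr).
\]
Summing two geometric series gives $\E\Phi_a'\le\kappa\bigl(2+(1-2^{-1/4})^{-1}\bigr)\le9\kappa$. The variable $\Phi_a'$ is nonincreasing in the rewards of arm $a$, and the indicator of $E_a$ is nondecreasing. Harris's inequality therefore gives $\E[\Phi_a\mid E_a]\le9\kappa$.

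Fix $a_0\in G$. Let $a^*$ be the smallest $a\in G\setminus\{a_0\}$ for which $E_a$ holds, and let $a^*=a_0$ if there is none. Different arms have independent rewards. Hence $\E[\Phi_a\mid a^*=a]=\E[\Phi_a\mid E_a]$ for each possible value $a\ne a_0$, and the event $\{a^*=a_0\}$ is independent of $\Phi_{a_0}$. It follows that
\[
 \E\min_{a\in G}\Phi_a\le\E\Phi_{a^*}\le9\kappa+C\kappa m\exp\Bigl(-\frac{m-1}{\kappa\sqrt m}\Bigr)\le C_\kappa .
\]

To finish, take the minimum over $a$ in \eqref{eq:step1}. The variable $\Gamma$ depends only on arms outside $G$, so it is independent of $\min_a\Phi_a$. By Jensen's inequality,
\[
 \E\Lambda(y)\le C_\kappa\E\Gamma\le C_\kappa\Bigl(\frac{1+k}{y^2}+\sum_{j\in U}y^{-1/2}d_j^{-3/2}\Bigr).
\]
For $j\in U$ we have $y^{-1/2}d_j^{-3/2}\le y^{-2}$. For $0<d_j<2y$ we have $y^{-2}\le2^{3/2}y^{-1/2}d_j^{-3/2}$. In both cases the contribution of $j$ is within a constant factor of the minimum in the statement. \qed

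\subsection{The proof of Lemma~\ref{lem:third}}
We may assume that $J$ is nonempty. Let $\delta=\min_{i\in J}\Delta_i$. Consider a round counted in $R^{(3)}$, with $I_t=i$ and $n=N_{t-1,i}$, and put $\gamma=\theta-\hmu_i(n)$. Since $n$ is resolved, $\gamma\ge\Delta_i/4$ and $n^{-1/2}\le\gamma/\bar z_i$. Since $Z_t\ge1$ and arm $i$ has the largest index,
\[
 D_t\ge\theta-\hmu_i(n)-\frac{Z_t}{\sqrt n}\ge\gamma\Bigl(1-\frac{Z_t}{\bar z_i}\Bigr).
\]
The map $z\mapsto z+1/z$ increases on $[1,\infty)$, so $Z_t\le z_i$ implies $\bar z_i\ge Z_t+1/Z_t$. Hence $D_t\ge\gamma/(1+Z_t^2)\ge\Delta_i/(8Z_t^2)$. Together with $\Delta_i\ge\delta$, this gives
\[
 \Delta_i\le512\,Z_t^6\,\phi(D_t),\qquad\text{where }\phi(y)=\min\{y,\,y^3/\delta^2\}.
\]
As $Z_t$ is independent of $D_t$,
\[
 R^{(3)}\le512\kappa\sum_{t=K+1}^T\E\phi(D_t)=512\kappa\int_0^\infty\phi'(y)\,\E\Lambda(y)\,dy .
\]
We insert Lemma~\ref{lem:key} and integrate term by term. First, $\int_0^\infty\phi'(y)y^{-2}dy=4/\delta$, and $1/\delta$ is one of the summands in the claimed bound. An arm with $\ve<\Delta_j\le2\ve$ also contributes at most $4/\delta$, which is at most $4/\Delta_j$. Finally, since $\phi'\le3$, an arm $j\in J$ contributes at most
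\[
 3\int_0^{d_j}y^{-1/2}d_j^{-3/2}\,dy+3\int_{d_j}^\infty y^{-2}\,dy=\frac9{d_j}\le\frac{18}{\Delta_j}.
\]
Adding these contributions proves the lemma. \qed

\subsection{The proof of Lemma~\ref{lem:mean}}
Condition (A2) follows from $\sum_{n\ge1}e^{-ny^2/(2\alpha^2)}\le2\alpha^2/y^2$.

Let $S_n=n(\mu_i-\hmu_i(n))$. The process $\exp(2y(S_n-ny)/\alpha^2)$ is a supermartingale. By Ville's inequality, $S_n<ny+\sqrt u/y$ holds for all $n$ with probability at least $1-e^{-2\sqrt u/\alpha^2}\ge\sqrt u/(2\alpha^2)$. For $n\ge u/y^2$ this implies $S_n<ny+\sqrt n$, which proves (A3).

For \eqref{eq:tail}, split $[2^b,2^{b+1}]$ into $\lceil x^2\rceil\le2x^2$ intervals of equal length. Each such interval $[n',n'']$ has $n''\le(1+x^{-2})n'$. The probability that $S_n\ge\alpha x\sqrt n$ for some $n$ in it is therefore at most
\[
 \exp\Bigl(-\frac{x^2n'}{2n''}\Bigr)\le e^{-(x^2-1)/2}.
\]
A union bound and $2\sqrt e\le4$ complete the proof. \qed

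\subsection{The proof of Corollary~\ref{cor:three}}
For $\ell_i>0$ we have $2\ell_i+14\log(1+\ell_i)+C\le C'e^{\ell_i}=C'\Delta_i/\ve$ with a universal $C'$. Theorem~\ref{thm:main} thus gives $R_T\le C(T\ve+K\sigma^2/\ve)+\sum_i\Delta_i$. Taking $\ve=\sigma\sqrt{K/T}$ proves the first claim.

Since $H\ge\sigma^2/\Delta_i$, we have $L_i\le\log_+(T\Delta_i^2/\sigma^2)\le\log T+\Delta_i^2/\sigma^2$. Inserting this into \eqref{eq:main} gives the sub-UCB property. Dividing \eqref{eq:main} by $\log T$ and letting $T\to\infty$ gives asymptotic optimality. \qed

\subsection{The proof of Theorem~\ref{thm:lower}}
Fix a suboptimal arm $i$. It suffices to show that
\begin{equation}\label{eq:arm}
 \tfrac12\Delta_i^2\,\E N_{T,i}\ge L_i-2\log(1+L_i)-\log B-5.
\end{equation}
This is trivial if $L_i=0$, so assume $L_i>0$ and put $\eta=1/(1+L_i)$. Form a second problem by raising the mean of arm $i$ to $\mu^*+\eta\Delta_i$, and mark its quantities with primes. Its optimal arm is unique, its positive gaps lie in $[\eta\Delta_i,2]$, and $H'\le H+1/(\eta\Delta_i)\le2H/\eta$.

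Apply the hypothesis to both problems, and the change-of-measure inequality to $A=\{N_{T,i}>T/2\}$:
\[
 \frac{3BH}{\eta}\ge R_T+R_T'\ge\frac{T\eta\Delta_i}{2}\bigl(\P[A]+\P'[A^c]\bigr)
 \ge\frac{T\eta\Delta_i}{4}\exp\Bigl(-\tfrac12(1+\eta)^2\Delta_i^2\,\E N_{T,i}\Bigr).
\]
Rearranging,
\[
 \tfrac12\Delta_i^2\,\E N_{T,i}\ge\frac{L_i-2\log(1+L_i)-\log(12B)}{(1+\eta)^2}.
\]
Since $(1+\eta)^{-2}L_i\ge(1-2\eta)L_i\ge L_i-2$ and $2+\log12<5$, inequality \eqref{eq:arm} follows. \qed

\end{document}
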